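# The least overestimation of total sensitivity indices of polynomial models by derivative based criteria for groups of variables

Claude

*Autonomous unpublished manuscript*

**Keywords:** Global sensitivity analysis; Total sensitivity index; Derivative based criterion; Weighted Poincaré inequality; Interactions

## Abstract

The criterion $\tau_y$ of Sobol' and Kucherenko is exact for linear models, but it counts a multilinear interaction of $k$ variables $k$ times. We ask how much of this excess is unavoidable. The inputs are independent and uniform. We consider all criteria that integrate a fixed, position dependent, non-negative quadratic form of the gradient and bound the total partial variance of a group of $s$ variables for every smooth model. It is proved that the least worst-case overestimation factor is $\frac18\ln s+O(1)$ for multilinear models. For polynomials of degree at most $d\ge2$ in each variable it is $d^2s^{1-1/d}$, up to absolute constant factors. If exactness for linear models is required, the least factor for a product of $k$ distinct centred variables is exactly $k^2/(2k-1)$. Criteria without products of different partial derivatives cannot attain the logarithmic rate.

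## 1. Introduction

In models with many inputs, the variables are often screened in groups. A group $y$ can be fixed if its total sensitivity index $S_y^{tot}$ is small. When gradients are available, this can be certified by a derivative based upper bound. Such a bound should hold for every model, and it should not be much too large for simple ones.

Sobol' and Kucherenko [1] obtained a criterion $\hat\tau_y$ for groups from a Taylor expansion. They then deleted the products of different partial derivatives and arrived at a simpler criterion $\tau_y$. They proved that $\tau_y$ is exact for models linear in $y$, and that $(24/\pi^2)\tau_y$ is always an upper bound. They also noticed, on a product of linear factors, that double interactions enter $\tau_y$ twice and triple interactions three times. For a group of $s$ variables the excess reaches a factor $s$. No choice of one-dimensional weights that gives an upper bound reduces this factor (Section 2.3).

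Is the factor $s$ a defect of these particular criteria, or is it the price of using derivatives? In the present paper this question is answered for independent uniform inputs and for criteria that integrate a fixed non-negative quadratic form of the gradient. For multilinear models the best criterion has the factor $\frac18\ln s+O(1)$, and a simple explicit one has a factor at most $\ln(s+1)$ for $s\ge2$. For degree at most $d\ge2$ in each variable, the best factor is of order $d^2s^{1-1/d}$, uniformly in $d$ and $s$. Thus the growth is logarithmic for $d=1$, like $s^{1/2}$ for $d=2$, and like $s^{2/3}$ for $d=3$.

Section 2 fixes the class of criteria. Section 3 introduces two explicit criteria and states the theorems. Section 4 contains the lower bounds, and Sections 5 and 6 the matching constructions. An example and a counterexample are given in Section 7, and conclusions in Sections 8 and 9.

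For global sensitivity indices see [2], and for their first derivative based bound see [3]. That bound was identified as a Poincaré inequality in [4]. Optimal constants were studied in [5], and one-dimensional weights in [6,7]. Matrix weights for groups are used in [8]. The repeated counting of interactions by coordinatewise bounds is familiar from the Efron–Stein inequality [9].

The closest earlier work is that of Cui, Tong and Zahm [10], which builds on [11]. They optimize a matrix weight under a trace normalization, which in our terms means optimizing the criterion for linear models. Their explicit solution for the cube is the criterion $\sigma$ below, whose factor for multilinear models is again $s$. There are also exact derivative formulas for the variance, see e.g. [12]. They combine derivatives at different points and lie outside our class.

## 2. Global sensitivity indices and derivative based criteria

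### 2.1. Variances

After a linear change of variables, the inputs are independent and have the uniform law $\mu$ on $[-1,1]$. Write $x=(y,z)$, where $y\in Q=[-1,1]^s$ is the group under study. For a scalar or vector function on $Q$ put $V(f)=E|f-Ef|^2$. If a model $f(y,z)$ has variance $D$, then

$$D_y^{tot}=E_zV(f(\cdot,z)),\qquad S_y^{tot}=D_y^{tot}/D .$$

Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ in each of $y_1,\dots,y_s$. The functions in $\mathcal P_1$ are called multilinear. Their monomials are orthogonal, so $V(f)=\sum_{k=1}^sV_k$, where $V_k$ is the variance of the homogeneous part of degree $k$.

### 2.2. Criteria

Write $\partial_vf=v\cdot\nabla f$. A *criterion* is a functional

$$T(f)=\int(\partial_vf(y))^2\,m(dy,dv),\qquad f\in C^1(Q),\tag{2.1}$$

where $m$ is a finite positive measure on $Q\times\mathbb R^s$, independent of $f$, with $\int|v|^2dm<\infty$. This includes $E[\nabla f^{\top}A(y)\nabla f]$ for every integrable positive semidefinite matrix weight $A$. The criterion is *diagonal* if $m$-almost every $v$ is parallel to a coordinate axis. It is *reliable* if

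$$V(f)\le T(f)\quad\text{for all } f\in C^1(Q).$$

Its *factor on* $\mathcal P_d$ is the least $K$ such that $T\le KV$ on $\mathcal P_d$. We denote by $K_d(s)$ the infimum of these factors over all reliable criteria.

For a model $f(y,z)$ put $T_y=E_zT(f(\cdot,z))$. A reliable criterion with factor $K$ gives

$$S_y^{tot}\le T_y/D\le KS_y^{tot}.$$

The first inequality holds for all models that are $C^1$ in $y$. The second holds whenever $f(\cdot,z)\in\mathcal P_d$, with arbitrary square integrable dependence on $z$. We therefore omit $z$ from now on.

### 2.3. Known criteria

In our coordinates the criteria of [1] are

$$\tau(f)=\tfrac12\sum_iE\big[(y_i^2+\tfrac13)(\partial_if)^2\big],\qquad \hat\tau(f)=\tau(f)+\sum_{i<j}E[y_iy_j\,\partial_if\,\partial_jf].$$

The criterion of [6,10] is

$$\sigma(f)=\tfrac12\sum_iE\big[(1-y_i^2)(\partial_if)^2\big].$$

Products of Legendre polynomials of degrees $j_1,\dots,j_s$ diagonalize $\sigma$, with eigenvalues $\sum_i j_i(j_i+1)/2$. Hence $\sigma$ is reliable, and

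$$K_d(s)\le\tfrac12d(d+1)s.\tag{2.2}$$

For multilinear functions,

$$\tau=\sigma=\sum_k kV_k,\qquad \hat\tau=\sum_k\tfrac12k(k+1)V_k .$$

More generally, suppose that $T(f)=\sum_iE[w_i(y_i)(\partial_if)^2]$ is reliable. The choice $f=y_i$ gives $Ew_i\ge1/3$. Therefore $T(f)\ge sV(f)$ for $f=y_1\cdots y_s$.

## 3. Importance criteria $\rho$ and $\rho^*$

Join the point $y$ to the centre of the cube, as in the method of integrated gradients [13]:

$$f(y)-f(0)=\int_0^1y\cdot\nabla f(ty)\,dt .$$

Let $w>0$ satisfy $\int_0^1dt/w(t)=1$. The Cauchy–Schwarz inequality gives

$$V(f)\le E(f(y)-f(0))^2\le\int_0^1w(t)\,E\big(y\cdot\nabla f(ty)\big)^2dt.\tag{3.1}$$

Denote the right-hand side by $\rho(f)$ when $w=1$, and by $\rho^*(f)$ when $w(t)=(1+1/s-t)\ln(s+1)$. Both are reliable criteria.

**Theorem 1.**

*(a) For multilinear $f$,*

$$\rho(f)=\sum_{k=1}^s\frac{k^2}{2k-1}V_k,$$

*and if $s\ge2$, then $\rho^*(f)\le\ln(s+1)\,V(f)$.*

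*(b) Let $T$ be reliable, and let $T=V$ for linear functions. If $g$ is a product of $k\ge1$ homogeneous linear functions, then*

$$T(g)\ge\frac{k^2}{2k-1}Eg^2=\rho(g).$$

**Theorem 2.** *There is an absolute constant $C$ such that $|K_1(s)-\frac18\ln s|\le C$ for all $s\ge1$.*

**Theorem 3.** *There is an absolute constant $C$ such that for all $d\ge2$ and $s\ge1$*

$$\tfrac1{37}\,d^2s^{1-1/d}\le K_d(s)\le C\,d^2s^{1-1/d}.$$

**Theorem 4.** *The factor on $\mathcal P_1$ of every reliable diagonal criterion is at least $\sqrt s/24$.*

By Theorem 1, $\rho$ is optimal for all multilinear monomials at once among the reliable criteria that are exact for linear models. The least factor on $\mathcal P_1$ in that class is exactly $s^2/(2s-1)$. Theorem 2 shows how much is gained by giving up exactness. By Theorem 4, the full gain needs cross terms of the kind deleted from $\hat\tau$, even if the diagonal weights may depend on all the variables.

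**Proof of Theorem 1.** (a) If $g$ is homogeneous of degree $k$, then $y\cdot\nabla g(ty)=kt^{k-1}g(y)$. So for multilinear $f$ the right-hand side of (3.1) equals

$$\sum_kV_k\,k^2\int_0^1w(t)t^{2k-2}dt .$$

This gives the formula for $\rho$. For $\rho^*$ the coefficient of $V_k$ is $\ln(s+1)$ times

$$\frac{k}{2k-1}\Big(\frac12+\frac ks\Big).\tag{3.2}$$

This expression is convex in $k\ge1$. Its values at $k=1$ and $k=s$ satisfy $\frac12+\frac1s\le\frac{3s}{4s-2}\le1$ for integers $s\ge2$.

(b) The quadratic form $T-V$ is non-negative and vanishes at $y_i$. Hence its bilinear form vanishes on every pair $(y_i,h)$:

$$\int v_i\,\partial_vh\,dm=E[y_ih],\qquad h\in C^1(Q).$$

This is the Stein identity of [10, Theorem 3.2]. Take $h=g\,\partial_ig$ and sum over $i$. Euler's identity gives

$$\int\big[(\partial_vg)^2+g\,\partial_v^2g\big]dm=kEg^2 .$$

Let $g=\ell_1\cdots\ell_k$. Where $g\ne0$, put $c_j=\ell_j(v)/\ell_j(y)$. Then $\partial_vg=g\sum c_j$, and

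$$g\,\partial_v^2g=g^2\Big[\Big(\sum c_j\Big)^2-\sum c_j^2\Big]\le\Big(1-\frac1k\Big)(\partial_vg)^2 .$$

Where $g=0$ this inequality is trivial. Thus $(2-1/k)T(g)\ge kEg^2$. The value of $\rho(g)$ follows from homogeneity. $\square$

The remaining theorems are proved in the next three sections.

## 4. Lower bounds

### 4.1. Two lemmas

We look for a function that has smaller derivatives than some polynomial map but a much larger variance. A similar duality is known for Markov processes on graphs as maximum variance unfolding [14].

**Lemma 1.** *Let $T$ be reliable, with factor $K$ on $\mathcal P_d$. Let $\Phi_\lambda$ be a measurable family of vector functions with components in $\mathcal P_d$, and let $\varpi$ be a positive $\sigma$-finite measure. If a vector function $F\in C^1(Q)$ satisfies*

$$|\partial_vF(y)|^2\le\int|\partial_v\Phi_\lambda(y)|^2\,\varpi(d\lambda)$$

*for $m$-almost all $(y,v)$, then $V(F)\le K\int V(\Phi_\lambda)\,\varpi(d\lambda)$.*

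**Proof.** Extend $T$ to vector functions by summing over components. Then

$$V(F)\le T(F)\le\int T(\Phi_\lambda)\,d\varpi\le K\int V(\Phi_\lambda)\,d\varpi.\qquad\square$$

**Lemma 2.** *Let $b=|b|(\cos\alpha,\sin\alpha)$ be a $C^1$ curve in $\mathbb R^2\setminus\{0\}$. Put $\Phi(y)=b(y_1)\otimes\dots\otimes b(y_s)$ and $R=|\Phi|=\prod_i|b(y_i)|$. Then*

$$|\partial_v\Phi|^2=(\partial_vR)^2+R^2\sum_i\alpha'(y_i)^2v_i^2 .$$

**Proof.** The vector $\Phi/R$ is a tensor product of unit vectors. Its partial derivatives have lengths $|\alpha'(y_i)|$, and they are orthogonal to it and to each other. $\square$

### 4.2. Proof of the lower bound in Theorem 3

We need a polynomial curve that turns steadily while its modulus stays almost constant. The Butterworth polynomial of filter design [15] has this property. Put

$$\beta(x)=\prod_{j=1}^d(x-\zeta_j),\qquad\zeta_j=e^{i\pi(2j-1)/(2d)} .$$

Then $|\beta(x)|^2=1+x^{2d}$ for real $x$. The set of roots is invariant under $\zeta\mapsto-\bar\zeta$, and $|x-\zeta_j|^2+|x+\bar\zeta_j|^2\le4$ for $|x|\le1$. By convexity of $r\mapsto1/r$, for such $x$,

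$$(\arg\beta)'(x)=\sum_j\frac{\operatorname{Im}\zeta_j}{|x-\zeta_j|^2}\ge\frac12\sum_j\operatorname{Im}\zeta_j=\frac1{2\sin(\pi/(2d))}\ge\frac d\pi .$$

Identify $\mathbb C$ with $\mathbb R^2$, and apply Lemma 2 to $b(x)=\beta(\varepsilon x)$ with $\varepsilon=s^{-1/(2d)}$. The components of $\Phi$ lie in $\mathcal P_d$, and $R\ge1$. Therefore

$$|\partial_v\Phi|\ge\frac{\varepsilon d}{\pi}|v|,\qquad V(\Phi)\le ER^2=\Big(1+\frac1{(2d+1)s}\Big)^s\le e^{1/5}.$$

Lemma 1 with $F(y)=\varepsilon d\,y/\pi$ gives $K\ge\varepsilon^2d^2s/(3\pi^2e^{1/5})$. It remains to note that $3\pi^2e^{1/5}<37$. $\square$

### 4.3. Proof of Theorem 4

If $b(x)$ is a constant multiple of $(1,\sqrt\theta\,x)$, Lemma 2 reads

$$|\partial_v\Phi|^2=R^2\big[\theta^2(y\cdot\tilde v)^2+\theta|\tilde v|^2\big],\qquad\tilde v_i=\frac{v_i}{1+\theta y_i^2}.\tag{4.1}$$

Take $\theta=s^{-1/2}$ and $F(y)=R(y)\,y$. Since $|\partial_iR|\le\theta R$,

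$$|\partial_iF|\le R(1+\theta\sqrt s)=2R,\qquad|\partial_i\Phi|^2=\frac{\theta R^2}{1+\theta y_i^2}\ge\frac{\theta R^2}2 .$$

For a diagonal criterion, Lemma 1 yields $V(F)\le(8K/\theta)ER^2$. On the other hand, $F$ is odd, and $y_i^2$ is positively correlated with $1+\theta y_i^2$. Hence $V(F)=E[R^2|y|^2]\ge(s/3)ER^2$, and $K\ge s\theta/24$. $\square$

### 4.4. Proof of the lower bound in Theorem 2

We may assume $\sqrt s>137$. Put

$$N=\sqrt s/34,\quad\delta=2/N,\quad p=\sqrt{3/s}\;y,\quad\eta=\sqrt{3/s}\;v,\quad u=1-|p|^2 .$$

For $0<\lambda\le N$ let $\theta=3\lambda/s$. Let $\Phi_\lambda$ be the map of Lemma 2 for $b(x)=(1,\sqrt\theta\,x)/\sqrt{1+\lambda/s}$. Then

$$V(\Phi_\lambda)=1-(1+\lambda/s)^{-s}\le\min(1,\lambda),\qquad\ln R^2\ge-\lambda u-\frac{9\lambda^2}{2s}.$$

The second estimate uses $r-r^2/2\le\ln(1+r)\le r$ for $r\ge0$.

For fixed $y$ consider the norm

$$\|v\|^2=\theta^2(y\cdot v)^2+\theta|v|^2=\lambda^2(p\cdot\eta)^2+\lambda|\eta|^2 .$$

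As $|v-\tilde v|\le\theta|v|$ and $|y|^2\le s$, we have

$$\|v-\tilde v\|^2\le(1+3\lambda)\theta^2\|v\|^2\le(36\lambda^2/s)\|v\|^2 .$$

Moreover,

$$\Big(1-\frac{6\lambda}{\sqrt s}\Big)^2e^{-9\lambda^2/(2s)}\ge1-\frac{17\lambda}{\sqrt s}\ge\frac1{1+\lambda/N}.$$

So (4.1) gives $(1+\lambda/N)|\partial_v\Phi_\lambda|^2\ge e^{-\lambda u}\|v\|^2$.

Choose $\varpi(d\lambda)=(1/\lambda+1/N)\,d\lambda$ on $(0,N]$, and write $u_+=\max(u,0)$. Then $\int V(\Phi_\lambda)\,d\varpi\le2+\ln N$, and

$$\int|\partial_v\Phi_\lambda|^2d\varpi\ge\int_0^Ne^{-\lambda u_+}\big[\lambda(p\cdot\eta)^2+|\eta|^2\big]d\lambda\ge\frac{(p\cdot\eta)^2}{(u_++\delta)^2}+\frac{|\eta|^2}{u_++\delta}.\tag{4.2}$$

The last step uses the inequalities

$$1-(1+r)e^{-r}\ge\frac{r^2}{(r+2)^2},\qquad1-e^{-r}\ge\frac r{r+1}$$

at $r=Nu_+$, and continuity when $u_+=0$. They follow from $e^r\ge(1+r/2)^2\ge1+r$.

Now we construct $F$. Let $\chi(u)=(u+\delta)^2/(4\delta)$ for $|u|\le\delta$, and $\chi(u)=u_+$ otherwise. This is a $C^1$ function with $0\le\chi'\le1$ and $u_+\le\chi\le\min(1,u_++\delta)$ for $u\le1$. Put

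$$\varphi(u)=\frac12\ln\frac{1+\delta}{\chi(u)+\delta},\qquad F(y)=\varphi(u)\frac p{|p|},\qquad F(0)=0 .$$

Near the origin $F=O(|p|^2)$ and its derivatives are $O(|p|)$, so $F\in C^1(Q)$.

Clearly $2|\varphi'|\le1/(u_++\delta)$. From $\ln^2r\le(r-1)^2/r$ and $0\le1-\chi\le\min(1,|p|^2)$ we get $\varphi^2\le|p|^2/(u_++\delta)$. Hence

$$|\partial_vF|^2\le4\varphi'(u)^2(p\cdot\eta)^2+\varphi(u)^2|\eta|^2/|p|^2$$

does not exceed the right-hand side of (4.2).

The function $F$ is odd, so $V(F)=E\varphi^2\ge(E\varphi)^2$. Since $Eu^2=4/(5s)$, Jensen's inequality gives

$$E\varphi\ge-\tfrac12\ln(E|u|+2\delta)\ge\tfrac12\ln(\sqrt s/137).$$

By Lemma 1,

$$K\ge\frac{\ln^2(\sqrt s/137)}{4(2+\ln N)}=\frac18\ln s+O(1).\qquad\square$$

## 5. An asymptotically optimal criterion for multilinear models

The formula $4k^2\int_0^1t^{2k-1}\ln(1/t)\,dt=1$ shows that the weight $4t\ln(1/t)$ in (3.1) reproduces the variance of every multilinear function. This is an identity of Littlewood–Paley type [16]. However, $\int dt/w$ diverges for this weight. We modify the weight and replace the rays by curves of random length. The randomness cuts off the divergence at $1-t\approx s^{-1/2}$.

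**Proof of the upper bound in Theorem 2.** By (2.2) we may assume $s\ge4$. Let $\xi_1,\dots,\xi_s$ be independent, with density $\frac12e^{-|x|}$. Apply the $C^1$ function $\psi(x)=\operatorname{sgn}(x)(1-e^{-|x|})$ coordinatewise, and put $Y(t)=\psi(t\xi)$. Then $Y(0)=0$, and $Y(1)$ is uniform in $Q$.

Let $a(t)=(3EY_1(t)^2)^{1/2}$. Direct integration gives

$$a^2=\frac{6t^2}{(1+t)(1+2t)},\qquad3E[Y_1\dot Y_1]=aa',\qquad3E\dot Y_1^2=\frac6{(1+2t)^3}=\frac{4(1+t)^3}{(2+3t)^2}\,a'^2 .$$

On $[0,1]$ the function $a$ is smooth and increases from 0 to 1, with $a'>0$. The last fraction increases to $32/25$, so $3E\dot Y_1^2\le\frac43a'^2$. Define

$$w=\frac{a(1-a)+(1-a)^2/16}{a'},\qquad T_0(f)=\int_0^1w(t)\,E\Big(\frac d{dt}f(Y(t))\Big)^2dt .$$

This is a criterion, with $(y,v)=(Y(t),\dot Y(t))$. It suffices to prove that

$$T_0\le\tfrac14V\ \text{ on }\mathcal P_1,\qquad V\le\big(\tfrac12\ln s+O(1)\big)T_0\ \text{ on }C^1(Q).\tag{5.1}$$

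*The first inequality.* Changing the signs of the $\xi_i$ shows that distinct multilinear monomials are orthogonal for $T_0$. For such a monomial $g$ of degree $k\ge1$,

$$\frac{E\big(\frac d{dt}g(Y)\big)^2}{V(g)}=3k\,E\dot Y_1^2\,a^{2k-2}+k(k-1)a'^2a^{2k-2}\le k\big(k+\tfrac13\big)a'^2a^{2k-2}.$$

Taking $a$ as the integration variable, we obtain

$$\frac{T_0(g)}{V(g)}\le\frac{(k+\frac13)(k-\frac7{16})}{4k^2-1}=\frac{k^2-(5k+7)/48}{4k^2-1}\le\frac14 .$$

*The second inequality.* The ratio $w(t)/(1-t)$ is smooth and positive on $[0,1]$, and equals 1 at $t=1$. Hence, with an absolute constant $A>0$,

$$w(t)\ge\frac{1-t}{1+A(1-t)}.$$

The sum $\Gamma=\sum|\xi_i|$ has density $q(r)=r^{s-1}e^{-r}/(s-1)!$ and is independent of $\gamma=\xi/\Gamma$. Condition on $\gamma$ and put $h(r)=f(\psi(r\gamma))-f(0)$. The conditional value of $T_0(f)$ is $\int_0^\infty h'^2W\,dr$, where

$$W(r)=E\big[\Gamma\,w(r/\Gamma)\mathbf 1_{\Gamma>r}\big]\ge E\frac Z{1+AZ/\Gamma}\ge\frac{EZ}{1+A},\qquad Z=(\Gamma-r)_+ .\tag{5.2}$$

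We claim that

$$\Lambda:=\int_0^s\frac{dr}{W(r)}\le\frac12\ln s+O(1).\tag{5.3}$$

For $r\le s/2$ we have $EZ\ge s/2$. For $s-\sqrt s\le r\le s$ we have

$$EZ\ge E(\Gamma-s)_+=s^se^{-s}/(s-1)!\ge\sqrt s/e .$$

These two intervals contribute $O(1)$ to $\Lambda$.

For $s/2\le r\le s-\sqrt s$, the Cauchy–Schwarz inequality and (5.2) give

$$(EZ)^2\le W(r)\big(EZ+2A\,EZ^2/s\big).$$

Here $EZ\ge s-r$ and $EZ^2\le(s-r)^2+s\le2(s-r)^2$. Thus $1/W(r)\le1/(s-r)+4A/s$, and (5.3) follows.

Let $J_1$ and $J_2$ be the integrals of $h'^2W$ over $[0,s]$ and $[s,\infty)$. By the Cauchy–Schwarz inequality, $h(r)^2\le\Lambda J_1$ for $r\le s$.

For $r\ge s$ we use the classical proof of Hardy's inequality. Put $\bar q(r)=P(\Gamma>r)$. As $q$ decreases on $[s,\infty)$,

$$\bar q(r)^2=2\int_r^\infty q\bar q\le2q(r)\,EZ\le2(1+A)\,q(r)W(r).$$

The function $h_1=h-h(s)$ is bounded, so integration by parts gives $\int_s^\infty h_1^2q=2\int_s^\infty h_1h'\bar q$. By the Cauchy–Schwarz inequality,

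$$\int_s^\infty h_1^2q\le4\int_s^\infty h'^2\bar q^2/q\le8(1+A)J_2 .$$

Finally, $h(\Gamma)=h(\min(\Gamma,s))+h_1(\Gamma)\mathbf 1_{\Gamma>s}$. Therefore

$$Eh(\Gamma)^2\le\Big(\sqrt{\Lambda J_1}+\sqrt{8(1+A)J_2}\Big)^2\le(\Lambda+8+8A)(J_1+J_2).$$

Average over $\gamma$ and use $V(f)\le E(f-f(0))^2$. This proves (5.1). $\square$

## 6. A criterion of optimal order for polynomial models

For $d\ge2$ we move the uniform law to a nearby law $\nu$ and apply a Poincaré inequality there. The law $\nu$ is chosen so that high order polynomial interactions have small mean squares under $\nu^{\otimes s}$.

If $s<160^d$, the upper bound in Theorem 3 follows from (2.2). Assume therefore that $s\ge160^d$, and put

$$L=(s^{1/d}/40)^{1/2}\ge2,\qquad K_0=120\,d^2s^{1-1/d},\qquad M=4d(d+1)^2 .$$

Let $\Pi$ be the space of polynomials in one variable of degree at most $d$, with the scalar product of $L_2(\mu)$. Then $\mathcal P_d=\Pi^{\otimes s}$. The sign $\preceq$ denotes the order of quadratic forms.

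**Lemma 3.** *There exist a positive definite operator $H\preceq\mathrm{Id}$ on $\Pi$ and a random smooth path $X(t)\in[-1,1]$, $0\le t\le1$, with bounded velocity, having the following properties. The law of $X(0)$ is $\mu$, and the law $\nu$ of $X(1)$ satisfies $\nu\le\frac54\mu$. For $p,q\in\Pi$,*

$$E[p(X(t))q(X(t))]=\langle G_tp,q\rangle,\qquad G_t=(1+t/s)\,\mathrm{Id}-tH,\tag{6.1}$$

$$E\Big(\frac d{dt}p(X(t))\Big)^2\le\int p'^2d\mu\le K_0\langle Hp,p\rangle,\tag{6.2}$$

$$\Big|E\Big[q(X(t))\frac d{dt}p(X(t))\Big]\Big|\le M\langle Hp,p\rangle^{1/2}\langle Hq,q\rangle^{1/2}.\tag{6.3}$$

**Proof.** The interpolation formula of M. Riesz [17] states that a trigonometric polynomial $P$ of degree at most $d$ satisfies

$$P'(\vartheta)=d\sum_{j=1}^{2d}(-1)^{j+1}c_jP(\vartheta+\vartheta_j),\qquad\vartheta_j=\frac{(2j-1)\pi}{2d},\quad c_j=\frac1{4d^2\sin^2(\vartheta_j/2)},$$

where $\sum c_j=1$. Apply it to $P(\vartheta)=p(L\cos\vartheta)$ at $\vartheta=\arccos(x/L)$. Jensen's inequality gives

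$$(L^2-x^2)p'(x)^2\le d^2\sum_jc_j\,p\big(L\cos(\vartheta+\vartheta_j)\big)^2 .$$

Averaging over $x$ with law $\mu$, we obtain a probability measure $\kappa_1$ on $[-L,L]$, independent of $p$, such that

$$(L^2-1)\int p'^2d\mu\le d^2\int p^2d\kappa_1 .$$

Let $\kappa_2$ be the uniform law on $[-L,L]$, and define

$$\kappa=\frac{\kappa_1+\kappa_2}2,\qquad\langle Hp,q\rangle=\frac1s\int pq\,d\kappa .$$

Then $H$ is positive definite. The second inequality in (6.2) holds because $2d^2s/(L^2-1)\le3d^2s/L^2=K_0$.

Let $P_j$ be the Legendre polynomials, and put

$$h=-\frac1s\sum_{j=1}^{2d}(2j+1)\Big(\int P_j\,d\kappa\Big)P_j .$$

By orthogonality, every polynomial $J$ of degree at most $2d$ satisfies

$$\int Jh\,d\mu=\frac1s\Big(\int J\,d\mu-\int J\,d\kappa\Big).\tag{6.4}$$

We have $|P_j|\le1$ on $[-1,1]$ and $|P_j|\le(2L)^j$ on $[-L,L]$. Also $(2d+1)^2\le5^d$ for $d\ge2$. Hence on $[-1,1]$

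$$|h|\le(20L^2)^d/s=2^{-d}\le1/4 .$$

Taking $J=p^2$ in (6.4) shows that $H\preceq(1/s+1/4)\,\mathrm{Id}\preceq\mathrm{Id}$.

Put $I(x)=\int_{-1}^xh(r)\,dr$. Then $I(\pm1)=0$ and $|I|\le1/2$. Take $X(0)$ with law $\mu$, and define $X(t)$ by

$$X(t)+tI(X(t))=X(0).$$

The map $x\mapsto x+tI(x)$ is an increasing diffeomorphism of $[-1,1]$. So $X(t)$ has law $(1+th)\mu$, and $\dot X=-I(X)/(1+th(X))$. Now (6.1) follows from (6.4), and the first inequality in (6.2) follows from $I^2/(1+th)\le1$.

Finally, let $J'=p'q$. The expectation in (6.3) equals $-\int Ip'q\,d\mu=\int Jh\,d\mu$. By (6.4) its modulus is at most

$$\frac1s\int_{-L}^L|p'q|\,dx\le\frac{2d}s\max_{[-L,L]}|p|\,\max_{[-L,L]}|q|,$$

since $p$ has at most $d$ intervals of monotonicity. Expansion in Legendre polynomials on $[-L,L]$ gives

$$\max_{[-L,L]}p^2\le(d+1)^2\int p^2d\kappa_2\le2s(d+1)^2\langle Hp,p\rangle .$$

The same holds for $q$, and (6.3) follows. $\square$

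**Proof of the upper bound in Theorem 3.** Let the coordinates of $Y(t)$ be independent copies of $X(t)$. Let $Y^{(i)}$ be $Y(1)$ with its $i$th coordinate replaced by $Y_i(0)$. Define

$$\frac1{w(t)}=\frac12+\frac1{2(t+1/s)\ln(s+1)},$$

$$T_1(f)=\int_0^1w(t)\,E\Big(\frac d{dt}f(Y(t))\Big)^2dt,\qquad T_2(f)=\sum_iE\big(\partial_if(Y^{(i)})\big)^2 .$$

*Reliability.* Since $\int_0^1dt/w=1$, we have $E\big(f(Y(0))-f(Y(1))\big)^2\le T_1(f)$. In one variable, the reliability of $\sigma$ gives

$$\operatorname{Var}_\nu\phi\le\tfrac54\operatorname{Var}_\mu\phi\le\int\phi'^2d\mu .$$

By the Efron–Stein inequality [9], the variance under a product law is at most the sum of the mean conditional variances in the separate coordinates. Hence $\operatorname{Var}f(Y(1))\le T_2(f)$. It follows that $T=2T_1+2T_2$ is reliable.

*The factor.* Let $g\in\mathcal P_d$. We may assume $Eg=0$, so that $\langle g,g\rangle=V(g)$. Let $H_i$ denote $H$ acting in the $i$th variable, and put $\mathcal N=\sum_iH_i$. The $H_i$ commute, and the spectrum of $\mathcal N$ lies in $[0,s]$. For $0\le t\le1$,

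$$0\preceq G_t\preceq e^{1/s}e^{-tH},\qquad H\preceq e\,He^{-tH}.\tag{6.5}$$

Expand

$$E\Big(\frac d{dt}g(Y)\Big)^2=\sum_{i,j}E\big[\dot Y_i\,\partial_ig\;\dot Y_j\,\partial_jg\big].$$

By (6.1) and (6.2), a term with $i=j$ is at most $K_0\langle(H\otimes G_t^{\otimes(s-1)})g,g\rangle$, with $H$ in position $i$.

A term with $i\ne j$ equals $\langle(B\otimes B^*\otimes G_t^{\otimes(s-2)})g,g\rangle$. Here $\langle Bp,q\rangle$ is the expectation in (6.3), and $B$, $B^*$ stand in positions $i$, $j$. By (6.3), $B=H^{1/2}UH^{1/2}$ with $\|U\|\le M$. So this term is at most $M^2\langle(H\otimes H\otimes G_t^{\otimes(s-2)})g,g\rangle$.

Using (6.5) and $\sum_{i\ne j}H_iH_j\preceq\mathcal N^2$, we obtain

$$E\Big(\frac d{dt}g(Y)\Big)^2\le e^3\big\langle(K_0\mathcal N+M^2\mathcal N^2)e^{-t\mathcal N}g,g\big\rangle .$$

The weight satisfies both $w\le2$ and $w\le2(t+1/s)\ln(s+1)$. Hence for $0\le r\le s$

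$$\int_0^1w\,re^{-tr}dt\le2,\qquad\int_0^1w\,r^2e^{-tr}dt\le4\ln(s+1).$$

Therefore

$$T_1(g)\le e^3\big(2K_0+4M^2\ln(s+1)\big)V(g).$$

The estimate used for $i=j$, taken at $t=1$, also gives

$$T_2(g)\le e^2K_0\langle\mathcal Ne^{-\mathcal N}g,g\rangle\le eK_0V(g).$$

Finally, $M\le9d^3$ and $d\le\ln s$. So, with an absolute constant $C'$,

$$M^2\ln(s+1)\le81d^2\ln^5(s+1)\le C'd^2\sqrt s\le C'd^2s^{1-1/d}.\qquad\square$$

## 7. Example and counterexample

### 7.1. Example

Consider the function $f=\prod_{i=1}^s(a_i+b_iy_i)$ from [1, Section 7]. Here $V_k$ is the coefficient of $t^k$ in $\prod_i(a_i^2+tb_i^2/3)$. The table shows the ratio of each criterion to $V(f)$ when all $a_i=0$. By Section 2.3, Theorem 1 and (3.2), these ratios are also the factors on $\mathcal P_1$.

| $s$ | $\hat\tau$ | $\tau,\ \sigma$ | $\rho$ | $\rho^*$ |
|---|---|---|---|---|
| 2 | 3 | 2 | 1.33 | 1.10 |
| 3 | 6 | 3 | 1.80 | 1.25 |
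| 10 | 55 | 10 | 5.26 | 1.89 |
| 100 | 5050 | 100 | 50.25 | 3.48 |

### 7.2. Counterexample

The new criteria are not better for every model. For $f=y_1^2+\dots+y_s^2$ we have $V(f)=4s/45$ and $\sigma(f)=3V(f)$, while

$$\rho(f)=\tfrac43E|y|^4\ge\tfrac4{27}s^2=\tfrac53s\,V(f).$$

For some classes of models no reliable criterion avoids a factor of order $s$. Take $b(x)=(\cos\pi x,\sin\pi x)$ in Lemma 2. Then $|\partial_v\Phi|=\pi|v|$ and $V(\Phi)=1$. Every reliable $T$ satisfies $T(\Phi)=\pi^2T(y)\ge\pi^2s/3$. Hence $T$ overestimates the variance of some product of sines and cosines at least $\pi^2s/3$ times.

## 8. Conclusions

For independent uniform inputs, the least overestimation factor of a reliable criterion of the form (2.1) has been found for multilinear models up to a bounded additive term: it is $\frac18\ln s$. For degree at most $d\ge2$ in each variable it has been found up to an absolute constant factor: it is $d^2s^{1-1/d}$.

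Two features of $\tau_y$ are each incompatible with the logarithmic rate in a reliable criterion. Exactness for linear models forces a factor of at least $s^2/(2s-1)$. The absence of cross terms forces a factor of at least $\sqrt s/24$.

## 9. Practical conclusions

The constants in Sections 5 and 6 have not been optimized, and those constructions serve to settle the rates. For computation, $\rho_y$ and $\rho_y^*$ are simpler. The following points should be kept in mind.

1) If the model is multilinear in a group of $s\ge2$ variables, then $\rho_y^*/D$ determines $S_y^{tot}$ within the factor $\ln(s+1)$, whatever the order of the interactions.

2) For any model that is $C^1$ in $y$, we have $S_y^{tot}\le\min(\sigma_y,\rho_y,\rho_y^*)/D$. Taking this minimum guards against the first model of Section 7.2.

3) One Monte Carlo trial for $\rho_y$ or $\rho_y^*$ needs one directional derivative, at the point $(ty,z)$. This point depends on the group, so different groups need different samples, unlike for $\tau_y$. No claim is made about the variances of these estimators.
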